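\documentclass{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathcal{R}}

\title{Selecting Conflicting Candidates Monotonically:\\ Stronger Impossibilities and a Constant-Factor Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider rules that select the most conflicting pair of candidates from the voters' rankings. Delemazure, Janeczko, Kaczmarczyk, and Szufa proved that a conflict consistent and conflict monotonic rule must sometimes select a matching-dominated pair. We show that the domination can be forced to hold by a constant factor for every matched voter. This is so for every factor below $\rho^*=(\sqrt{17}-1)/2\approx1.56$, every number $n\ge2$ of voters, and sufficiently many candidates. The constant cannot be raised, because for two voters we give a polynomial-time rule that satisfies both axioms and avoids domination by the factor $\rho^*$. For any number of voters, the rule avoids domination by the factor $7/3$. We also relax monotonicity, requiring only that a winning pair survive being moved to the two ends of at least $q$ rankings. With this axiom and ordinary matching domination, the impossibility holds exactly when $q\le n/2$ and there are at least four candidates.
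\end{abstract}

\section{Introduction}

A group that ranks a set of options often needs to know where it disagrees. The organizer of a debate, for instance, looks for two proposals such that some participants strongly prefer the first and others strongly prefer the second. \citet{djks} modeled this task as a committee election with two seats, measuring the strength of a preference by the distance between the two candidates in a ranking.

Three of their axioms are of interest here. \emph{Conflict consistency} asks for a pair on whose order the voters disagree, whenever there is one. \emph{Matching domination} excludes a pair if another one splits the voters in the same proportion and, after the voters are suitably matched, is at least as distant for everyone and more distant for someone. \emph{Conflict monotonicity} says that a winning pair keeps winning when a voter moves its members further apart. Their main theorem states that no rule satisfies all three.

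Imagine that our organizer insists on a monotonic rule. How much has to be given up? The proof of the theorem does not say. It uses two voters and four candidates, and it ends with a pair at distances $(1,3)$ dominated by a pair at distances $(2,3)$. So one could hope for a rule whose winners are dominated only slightly, or never strictly for all voters. One could also hope to keep matching domination together with a part of monotonicity, since \citet{djks} give rules whose winners survive being moved to the two ends of \emph{all} rankings.

Related work measures the polarization of a whole election \citep{fal} or the divisiveness of a single candidate \citep{col}, and studies how to elicit such measures \citep{oua}. \citet{end} proves impossibility theorems for selecting divisive candidates, with different axioms and single candidates as outcomes. As far as we know, the theorem of \citet{djks} has not been strengthened, and approximate matching domination has not been studied. Repairing a failure of monotonicity by allowing more ties is a known idea, developed under the name of minimal monotonic extensions \citep{sen,kst}. Our rules are in that spirit.

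\begin{table}[t]
\centering
\begin{tabular}{ll|l|l}
Monotonicity & Domination & Impossible & Possible\\
\midrule
full & factor $\rho$, $n=2$ & $\rho<\rho^*$, $m\ge m_0(\rho)$ & $\rho\ge\rho^*$\\
full & factor $\rho$, $n\ge3$ & $\rho<\rho^*$, $m\ge m_0(\rho)$ & $\rho\ge7/3$\\
$q$-antagonization & ordinary & $q\le n/2$ and $m\ge4$ & $q>n/2$ or $m\le3$\\
\bottomrule
\end{tabular}
\caption{Existence of conflict consistent rules for $n\ge2$ voters and $m$ candidates.}
\label{tab}
\end{table}

\paragraph{Our Contributions.}
We strengthen the impossibility in two directions (Table~\ref{tab}). The main one concerns domination. Let
\[
\rho^*=\frac{\sqrt{17}-1}{2}\approx1.5616,\qquad\text{the positive root of }\rho^2+\rho=4.
\]
For every $1<\rho<\rho^*$, every $n\ge2$, and enough candidates, each conflict consistent and conflict monotonic rule sometimes selects a pair that is beaten by the factor $\rho$ for every matched voter (Theorem~\ref{thm:lower}). In Section~\ref{sec:rule} we design a polynomial-time rule which shows that $\rho^*$ is the exact threshold for two voters, and that the threshold never exceeds $7/3$ (Theorem~\ref{thm:upper}). We do not determine the exact threshold for $n\ge3$.

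The other direction concerns monotonicity. We consider a scale of axioms between conflict monotonicity and antagonization consistency, and find where on this scale the impossibility ends, for all numbers of voters and candidates (Theorem~\ref{thm:q}).

\section{Preliminaries}

We use the model of \citet{djks}, with a set $C$ of $m\ge2$ candidates and a set $V$ of $n\ge2$ voters. A profile $P$ assigns to each voter a ranking of $C$, called a vote. A rule $\R$ maps each profile to a non-empty set $\R(P)$ of pairs of candidates. We treat $n$ and $m$ as fixed, so our impossibilities also apply to rules defined for all election sizes.

We write $v(a)$ for the position of $a$ in vote $v$, the top being position~$1$, and put $v(ab)=v(b)-v(a)$. The \emph{total distance} of a pair is $\tau_P(a,b)=\sum_v|v(ab)|$. The set $V^{a\succ b}$ consists of the voters who rank $a$ above $b$. The pair $\{a,b\}$ is \emph{conflicting} if $V^{a\succ b}$ and $V^{b\succ a}$ are both non-empty. A conflicting pair exists unless the profile is \emph{unanimous}, that is, unless all votes are equal.

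A \emph{matching} from a conflicting pair $\{x,y\}$ to a conflicting pair $\{a,b\}$ is a bijection $f\colon V\to V$ that maps $V^{x\succ y}$ onto $V^{a\succ b}$ or onto $V^{b\succ a}$. We say that $\{x,y\}$ \emph{dominates} $\{a,b\}$ if some matching satisfies $|v(xy)|\ge|f(v)(ab)|$ for all $v$, with at least one strict inequality. In that case $\tau_P(x,y)>\tau_P(a,b)$.

A \emph{push} of $\{a,b\}$ in a vote swaps the higher of the two candidates with the one just above it, or the lower with the one just below it. An \emph{$\{a,b\}$-stretch} of $P$ is a profile obtained from $P$ by any number of such pushes, possibly none. Reversing all votes preserves conflicting pairs, distances, domination, and stretches.

\section{Relaxed Properties of Conflictual Rules}\label{sec:properties}

We first recall the axioms and describe the effect of a stretch. Then we relax monotonicity and domination in turn.

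\subsection{Original Axioms}

\begin{definition}[\citealp{djks}]
A rule $\R$ satisfies
\begin{itemize}
\item \emph{conflict consistency} if it selects only conflicting pairs in every non-unanimous profile;
\item \emph{matching domination} if no pair in $\R(P)$ is dominated in $P$;
\item \emph{conflict monotonicity} if $\{a,b\}\in\R(P)$ implies $\{a,b\}\in\R(P')$ for every $\{a,b\}$-stretch $P'$ of $P$.
\end{itemize}
\end{definition}

The last axiom was originally stated for a single push, which is equivalent by induction. Theorem~1 of \citet{djks} says that the three axioms are incompatible, and its proof has $n=2$ and $m=4$.

\begin{lemma}\label{lem:stretch}
Let $P'$ be an $\{a,b\}$-stretch of $P$ in which each vote $v$ becomes $v'$ after $e_v$ pushes.
\begin{enumerate}
\item[(i)] We have $|v'(ab)|=|v(ab)|+e_v$, and $|v'(xy)|\le|v(xy)|+e_v$ for every pair $\{x,y\}$.
\item[(ii)] For $c\notin\{a,b\}$, we have $v'(c)-v(c)\in\{-1,0,1\}$. The value $1$ requires $c$ to be above both $a$ and $b$ in $v$, and the value $-1$ requires $c$ to be below both.
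\item[(iii)] A pair $\{x,y\}$ disjoint from $\{a,b\}$ keeps its order in each vote, and $|v'(xy)|\le|v(xy)|+1$.
\item[(iv)] Suppose that some pair is conflicting in $P'$ but not in $P$. Up to exchanging the names of $a$ and $b$ and reversing both profiles, this pair is $\{a,c\}$, every vote of $P$ has $a\succ c$, and whenever $c\succ a$ in $v'$, we have $b\succ a\succ c$ in $v$ and $b\succ c\succ a$ in $v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A push increases the distance between $a$ and $b$ by one. The two swapped candidates stay adjacent, and every other pair contains at most one of them.

(ii) A candidate above both $a$ and $b$ can be passed only once, by the higher of them. A candidate below both can be passed only once, by the lower. A candidate between them never moves.

(iii) No push swaps $x$ with $y$. Let $x\succ y$ in $v$. By~(ii), their distance could grow by two only if $x$ were below both $a$ and $b$ while $y$ were above both, which is impossible.

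(iv) By~(iii), and since pushes preserve the order of $a$ and $b$, the pair contains exactly one of them. After renaming and reversing, it is $\{a,c\}$ with $a\succ c$ throughout $P$. If $c\succ a$ in $v'$, then $a$ was pushed down past $c$, so $b\succ a\succ c$ in $v$. In this vote $b$ can only move up, so it stays above $c$.
\end{proof}

\subsection{Relaxing Conflict Monotonicity}

To \emph{antagonize} $\{a,b\}$ in a vote is to move the higher of the two candidates to the first position and the lower to the last, keeping the order of the others.

\begin{definition}[$q$-Antagonization Consistency]
Let $q\in\{1,\dots,n\}$. A rule is \emph{$q$-antagonization consistent} if every selected pair remains selected after it is antagonized in any set of at least $q$ votes.
\end{definition}

Conflict monotonicity implies this axiom for every $q$, and the axiom gets weaker as $q$ grows. For $q=n$ it is the antagonization consistency of \citet{djks}. The impossibility ends at a strict majority of the votes.

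\begin{theorem}\label{thm:q}
A rule satisfying conflict consistency, matching domination, and $q$-antagonization consistency exists if and only if $q>n/2$ or $m\le3$. For $m\le3$, it can be chosen conflict monotonic.
\end{theorem}

\begin{proof}
Let $m\ge4$ and $q\le n/2$. We pad and replicate the profile of \citet{djks}. Let $Z$ be a fixed ordering of $m-4$ candidates, and take
\[
q\times(a\succ b\succ Z\succ c\succ d),\qquad(n-q)\times(b\succ a\succ Z\succ d\succ c).
\]
A conflict consistent rule selects $\{a,b\}$ or $\{c,d\}$. Reversal gives a profile of the same form with the roles of these pairs exchanged, so it suffices to show how antagonization makes $\{a,b\}$ dominated. Antagonize it in $q$ votes of the second kind, which become $b\succ Z\succ d\succ c\succ a$. We get the following values.
\[
\begin{array}{l|ccc}
 & q\text{ votes of the first kind} & q\text{ changed votes} & n-2q\text{ other votes}\\ \hline
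v(ab) & 1 & -(m-1) & -1\\
v(da) & -(m-1) & 2 & -(m-3)
\end{array}
\]
The matching that exchanges the first two groups and fixes the third shows that $\{a,d\}$ dominates $\{a,b\}$. Hence no rule satisfies the three axioms.

We turn to existence. In a unanimous profile, both rules below select only the pair formed by the first and the last candidate. This pair is undominated and cannot be pushed.

Let $q>n/2$. In a non-unanimous profile, select all undominated conflicting pairs. There is one, namely a conflicting pair of largest total distance. A selected pair that is antagonized in at least $q$ votes stays conflicting and has distance $m-1$ in more than $n/2$ votes. Every other pair has distance $m-1$ in fewer than $n/2$ votes, so it cannot dominate. Thus the pair is still selected.

Let $m\le3$. In a non-unanimous profile $P$, select each conflicting pair $\{a,b\}$ that is undominated in every $\{a,b\}$-stretch of $P$. A stretch of a stretch is a stretch, so the three original axioms hold as soon as some pair is selected. We show that a conflicting pair $\{a,b\}$ of largest total distance is selected. This is clear for $m=2$.

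For $m=3$, suppose that $\{a,b\}$ is dominated in a stretch $P'$. By Lemma~\ref{lem:stretch}(i), the dominating pair had a larger total distance already in $P$, so it was not conflicting there. Write it as $\{a,c\}$, as in Lemma~\ref{lem:stretch}(iv). In $P'$, all votes of $V^{c\succ a}$ are $b\succ c\succ a$. If the matching mapped $V^{c\succ a}$ onto its superset $V^{b\succ a}$, the two sets would coincide, and a distance $1$ would have to be at least a distance $2$. So it maps $V^{c\succ a}$ onto $V^{a\succ b}$. Therefore every vote of $V^{a\succ b}$ has $a$ and $b$ adjacent, and equals $a\succ b\succ c$. It follows that $P'$ consists of equally many votes $a\succ b\succ c$ and $b\succ c\succ a$, together with some votes $b\succ a\succ c$. Then $\tau_{P'}(a,c)=\tau_{P'}(a,b)$, which contradicts domination.
\end{proof}

\subsection{Relaxing Matching Domination}

In the impossibility above, the two pairs are tied for some of the matched voters. We now restore full monotonicity and exclude only pairs that lose clearly for every voter.

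\begin{definition}[$\rho$-Matching Domination]
Let $\rho>1$. A conflicting pair $\{x,y\}$ \emph{$\rho$-dominates} a conflicting pair $\{a,b\}$ if some matching $f$ satisfies $|v(xy)|\ge\rho\,|f(v)(ab)|$ for all $v\in V$. A rule satisfies \emph{$\rho$-matching domination} if it never selects a $\rho$-dominated pair.
\end{definition}

Matching domination implies this axiom for every $\rho>1$, and the axiom gets weaker as $\rho$ grows.

\begin{example}\label{ex}
Consider the profile
\[
a\succ b_1\succ b_2\succ d_1\succ d_2\succ c,\qquad b_1\succ b_2\succ a\succ c\succ d_1\succ d_2.
\]
Its conflicting pairs are $\{a,b_1\}$, $\{a,b_2\}$, $\{c,d_1\}$, and $\{c,d_2\}$. After $a$ is pushed down twice in the second vote, $\{a,b_1\}$ has distances $1$ and $4$, while $\{a,c\}$ has distances $2$ and $5$. After a third push, $\{a,b_2\}$ has distances $2$ and $4$, while $\{a,c\}$ has distances $3$ and $5$. The other two pairs are symmetric under reversal. So a conflict consistent and conflict monotonic rule fails $\frac54$-matching domination.
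\end{example}

Our main result raises this factor to anything below $\rho^*$, for all numbers of voters.

\begin{theorem}\label{thm:lower}
For every $\rho$ with $1<\rho<\rho^*$ there is an integer $m_0(\rho)$ such that, for all $n\ge2$ and $m\ge m_0(\rho)$, no rule satisfies conflict consistency, conflict monotonicity, and $\rho$-matching domination.
\end{theorem}

Example~\ref{ex} consists of two blocks of candidates, each used to defeat the pairs of the other. We will use a chain of blocks instead. The upper part of a block is defeated with the help of the next block, and its lower part with the help of the previous one. The following lemma provides the sizes $A_i$ and $B_i$ of these parts.

\begin{lemma}\label{lem:sizes}
Let $1.55\le\rho<\rho^*$. There are an integer $N\ge1$ and non-negative integers $A_0,\dots,A_N$ and $B_0,\dots,B_N$, with $A_0>0$ and $B_0=A_N=0$, such that the numbers $L_i=A_i+B_i+1$ satisfy, for $0\le i<N$,
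\begin{align}
L_{i+1}&\ge(\rho-1)(L_i+\rho A_i)+3,\label{eq:down}\\
L_i&\ge(\rho-1)(L_{i+1}+\rho B_{i+1})+3,\label{eq:up}\\
B_i+A_{i+1}&\ge\rho\max\{A_i,B_{i+1}\}.\label{eq:mid}
\end{align}
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, put
\[
\lambda(\theta)=(\rho-1)(1+\rho\theta),\qquad G(\theta)=\max\{\lambda(\theta),\ \rho+1-1/\theta\},
\]
where $G(0)=\lambda(0)$. On $[0,\frac12]$ we have $G=\lambda$, so $G$ is continuous and positive on $[0,1]$.

We claim that $G(\theta)G(1-\theta)<1$. By symmetry, assume $\theta\ge\frac12$, and let $\ell=G(1-\theta)=\lambda(1-\theta)$. Since
\[
\lambda(\theta)+\ell=\rho^2+\rho-2<2,
\]
we have $\lambda(\theta)\ell<1$. Next, let $\kappa=\rho(\rho-1)\ge0.8525>0.923^2$. As $\kappa\theta+\ell=\rho^2-1$, the Cauchy--Schwarz inequality gives
\[
(\rho^2-1)\Big(\frac1\theta+\frac1\ell\Big)\ge(1+\sqrt\kappa)^2>3.69>(\rho^2-1)(\rho+1).
\]
The last step holds because $(\rho^2-1)(\rho+1)$ is increasing in $\rho$ and equals $3\rho^*-1<3.685$ at $\rho^*$. Hence $(\rho+1-1/\theta)\ell<1$, and the claim follows.

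By the claim, the continuous function $\xi(\theta)=\sqrt{G(\theta)/G(1-\theta)}$ satisfies $\xi(\theta)>G(\theta)$ and $1/\xi(\theta)>G(1-\theta)$. These two bounds yield the following inequalities for $\theta'=\theta$:
\begin{equation}\label{eq:four}
\begin{aligned}
\xi(\theta)&>\lambda(\theta),&\qquad 1-\theta+\xi(\theta)\theta'&>\rho\theta,\\
1&>\xi(\theta)\lambda(1-\theta'),& 1-\theta+\xi(\theta)\theta'&>\rho\,\xi(\theta)(1-\theta').
\end{aligned}
\end{equation}
(The upper right one is trivial at $\theta=0$, and the lower right one at $\theta=1$.) All terms are continuous on $[0,1]^2$. By compactness, there is an $N$ such that \eqref{eq:four} holds whenever $|\theta-\theta'|\le1/N$.

Let $\theta_i=1-i/N$, $r_0=1$, and $r_{i+1}=\xi(\theta_i)r_i$. For a positive integer $K$, define
\[
A_i=\lfloor K\theta_ir_i\rfloor,\qquad B_i=\lfloor K(1-\theta_i)r_i\rfloor.
\]
Then $A_0=K$ and $B_0=A_N=0$. Apply \eqref{eq:four} to $(\theta_i,\theta_{i+1})$ and multiply by $Kr_i$. In each of \eqref{eq:down}--\eqref{eq:mid}, the left side exceeds the right side by a positive multiple of $K$, up to an error bounded independently of $K$. So all of them hold for large $K$.
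\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since the axiom gets weaker as $\rho$ grows, we may assume $\rho\ge1.55$. We construct a non-unanimous profile in which every conflicting pair $\{a,b\}$ is $\rho$-dominated in some $\{a,b\}$-stretch. This suffices: conflict consistency selects one of these pairs, and conflict monotonicity keeps it selected in that stretch.

\emph{The profile.}
Take the numbers from Lemma~\ref{lem:sizes}, and let $L=\max_iL_i$ and $m_0=4L+\sum_iL_i$. For $i=0,\dots,N$, block $i$ consists of a special candidate $z_i$ and $L_i-1$ ordinary candidates. Every vote lists at least $2L$ padding candidates, then the blocks $0,\dots,N$, and then at least $2L$ further padding candidates. The votes differ only in the position of each $z_i$ within its block:
\begin{itemize}
\item in the first vote, $z_i$ is first in its block for even $i$ and last for odd $i$;
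\item in the second vote, $z_i$ is last in its block for even $i$ and first for odd $i$;
\item in the remaining $n-2$ votes, $z_i$ comes after $A_i$ and before $B_i$ ordinary candidates of its block.
\end{itemize}
The conflicting pairs are exactly the pairs $\{a,b\}$ in which $a=z_i$ and $b$ is the $j$-th ordinary candidate of block $i$, for some $i$ and $1\le j\le A_i+B_i$. Such pairs exist because $A_0>0$.

\emph{The case $j\le A_i$.}
Here $i<N$, because $A_N=0$. Let $c=z_{i+1}$. Among the first two votes, let $v$ be the one in which $a$ is first in its block, and let $u$ be the other. In $v$, candidate $c$ is last in block $i+1$. In $u$, it directly follows $a$.

Push $a$ down $e=\lceil\rho j\rceil\le2L$ times in $u$, obtaining $u'$. The padding leaves room for this, and the result is an $\{a,b\}$-stretch because $b\succ a$ in $u$. Writing $w$ for any of the remaining votes, we have
\begin{align*}
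v(ab)&=j,& u'(ba)&=L_i-j+e,& w(ba)&=A_i+1-j,\\
u'(ca)&=e,& v(ac)&=L_i+L_{i+1}-1,& w(ac)&=B_i+A_{i+1}+1.
\end{align*}
All these numbers are positive. So $V^{a\succ b}=\{v\}$ and $V^{c\succ a}=\{u'\}$, and exchanging $v$ with $u'$ while fixing the other voters is a matching.

It remains to check that each entry of the second row is at least $\rho$ times the entry above it. In the first column this is the choice of $e$. In the third it follows from \eqref{eq:mid}. In the second, we use $e\le\rho j+1$, then $j\le A_i$ and $\rho<2$, and then \eqref{eq:down}:
\[
\rho(L_i-j+e)\le\rho\big(L_i+(\rho-1)j+1\big)\le L_i+(\rho-1)(L_i+\rho A_i)+2\le L_i+L_{i+1}-1.
\]
Thus $\{a,c\}$ $\rho$-dominates $\{a,b\}$.

\emph{The case $j>A_i$.}
Reverse all votes. Up to the order of the first two votes, this gives the same construction for the numbers $A'_k=B_{N-k}$ and $B'_k=A_{N-k}$. These satisfy $A'_N=0$ and \eqref{eq:down}--\eqref{eq:mid}, since \eqref{eq:down} and \eqref{eq:up} exchange roles. Now $b$ is the $(L_i-j)$-th ordinary candidate of block $N-i$, and $L_i-j\le B_i=A'_{N-i}$. The previous case provides a stretch of the reversed profile, and we reverse it back.
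\end{proof}

\section{A Conflict Monotonic Rule}\label{sec:rule}

We now look for a rule that comes close to the limit set by Theorem~\ref{thm:lower}. The proof for this section is in Appendix~\ref{app}.

The rule considers only the most extreme voter on each side of a pair. The two \emph{peaks} of $\{x,y\}$ in $P$ are
\[
p_P(x,y)=\max_{v\in V}v(xy)\qquad\text{and}\qquad p_P(y,x)=\max_{v\in V}v(yx).
\]
A conflicting pair has two positive peaks. Any other pair has one positive and one negative peak. A pair \emph{$\rho$-outreaches} a conflicting pair $\{a,b\}$ in $P$ if its members can be named $x$ and $y$ so that
\[
p_P(x,y)\ge\rho\,p_P(a,b)\qquad\text{and}\qquad p_P(y,x)\ge\rho\,p_P(b,a).
\]
A pair that $\rho$-dominates $\{a,b\}$ also $\rho$-outreaches it, as one sees from the voters matched to those attaining the peaks of $\{a,b\}$.

\begin{definition}[SafePeak]
Let $\rho_2=\rho^*$, and let $\rho_n=7/3$ for $n\ge3$. In a non-unanimous profile $P$, \emph{SafePeak} selects each conflicting pair $\{a,b\}$ that is not $\rho_n$-outreached in any $\{a,b\}$-stretch of $P$. In a unanimous profile, it selects the pair formed by the first and the last candidate.
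\end{definition}

The difficulty is to show that the output is non-empty. By Theorem~\ref{thm:lower}, this would fail for every factor below $\rho^*$ once $m$ is large.

\begin{theorem}\label{thm:upper}
For all $n,m\ge2$, SafePeak selects at least one pair in every profile. It is computable in polynomial time, and it satisfies conflict consistency, conflict monotonicity, and $\rho_n$-matching domination. Moreover, its output is unchanged by reversing all votes, and always contains an undominated pair.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} settle the case of two voters: conflict consistency, conflict monotonicity, and $\rho$-matching domination are compatible for all $m$ if and only if $\rho\ge\rho^*$.

\section{Interpretation}

\subsection{The Role of Conflict Consistency}

Conflict consistency cannot be removed from Theorem~\ref{thm:q} or Theorem~\ref{thm:lower}. Consider the rule that selects all pairs of largest total distance, which \citet[Remark~1]{djks} set aside because it fails this axiom. It satisfies matching domination, and by Lemma~\ref{lem:stretch}(i) it is conflict monotonic. The obstacle lies in pairs that become conflicting during a stretch. The footnote to their remark notes a similar effect when a voter is added.

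On the other hand, both impossibility proofs use only a weak form of the axiom: in one particular profile, at least one selected pair must be conflicting.

\subsection{Uniform and Average Losses}

Theorem~\ref{thm:upper} bounds the factor by which a winner can lose for all voters at once. For the average distance there is no constant bound. Let $m\ge4$ and take $q=1$ in the proof of Theorem~\ref{thm:q}. Every conflict consistent and conflict monotonic rule then selects, in some profile, a pair of total distance $m+n-2$ that is dominated by a pair of total distance $m+1+(n-2)(m-3)$. Division by $n(m-1)$ gives the \emph{discrepancy} of \citet{djks}, a number in $[0,1]$. As both $n$ and $m$ grow, the discrepancy of the selected pair tends to~$0$, while that of the dominating pair tends to~$1$.

\section{Conclusions and Future Work}

With at least four candidates, the impossibility of \citet{djks} survives weakening monotonicity to $q$-antagonization consistency exactly for $q\le n/2$. With enough candidates, it also survives weakening domination by any factor below $(\sqrt{17}-1)/2$. For two voters this factor is optimal.

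For $n\ge3$, we have only located the threshold between $(\sqrt{17}-1)/2$ and $7/3$, and we do not know whether it depends on $n$. SafePeak ignores the sizes of the two groups of voters, and using them might improve the upper bound. It would also be useful to learn how many pairs SafePeak returns on real data.

\appendix

\section{Missing Proofs}\label{app}

We first identify suitable pairs, then show that SafePeak selects them, and finally prove Theorem~\ref{thm:upper}.

\subsection{Leading Pairs}

Fix a non-unanimous profile $P$. The \emph{depth} of a conflicting pair is its smaller peak, and its \emph{width} is the sum of its two peaks. Let $h$ be the largest depth and $W$ the largest width of a conflicting pair in $P$. Let
\[
D=\max_{x\in C}\ \max_{u,v\in V}\big(u(x)-v(x)\big)\ge1.
\]
For all candidates $x,y$ and all votes $u,v$ of $P$, we have
\begin{equation}\label{eq:2D}
v(xy)-u(xy)\le2D.
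\end{equation}
The next lemma refines the standard fact that an element displaced by $D$ positions takes part in at least $D$ inversions \citep[cf.][]{dg}.

\begin{lemma}\label{lem:depth}
Some conflicting pair has depth at least $\lceil D/2\rceil$ and width at least $D+1$. In particular, $D\le2h$.
\end{lemma}

\begin{proof}
Let $u(x)-v(x)=D$. At least $D$ candidates $y$ are below $x$ in $v$ and above $x$ in $u$. At most $\lceil D/2\rceil-1$ of them have $v(xy)<\lceil D/2\rceil$, and at most $\lfloor D/2\rfloor$ have $u(yx)\le\lfloor D/2\rfloor$. These counts add up to $D-1$. So some $y$ has $v(xy)\ge\lceil D/2\rceil$ and $u(yx)\ge\lfloor D/2\rfloor+1$.
\end{proof}

We define \emph{leading} pairs according to two cases.
\begin{itemize}
\item \emph{Wide case}, $W\ge3h+1$. The leading pairs are the conflicting pairs of width $W$.
\item \emph{Deep case}, $W\le3h$. The leading pairs are the widest among the conflicting pairs of depth $h$.
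\end{itemize}
These notions are invariant under reversal. In the deep case, if $D=2h$, then the pair from Lemma~\ref{lem:depth} has depth $h$, and so every leading pair has width at least $2h+1$.

\subsection{Any Number of Voters}

\begin{lemma}\label{lem:general}
A leading pair $\{a,b\}$ is not $\frac73$-outreached in any $\{a,b\}$-stretch of $P$.
\end{lemma}

\begin{proof}
Let $\rho=7/3$, and suppose that some pair $\rho$-outreaches $\{a,b\}$ in a stretch $P'$. This pair is wider than $\{a,b\}$ in $P'$, so it is a different pair. Put $s=p_{P'}(a,b)$ and $t=p_{P'}(b,a)$. Pushes do not decrease the peaks of $\{a,b\}$. Hence $s+t\ge W$ in the wide case, and $s,t\ge h$ in the deep case.

Suppose first that the two pairs are disjoint. By Lemma~\ref{lem:stretch}(iii), the outreaching pair is conflicting in $P$, with peaks at least $\rho s-1>s$ and $\rho t-1>t$. This contradicts the maximality of $W$ in the wide case and of $h$ in the deep case.

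So, after renaming, the outreaching pair is $\{a,c\}$ with $c\ne b$. We bound its peaks in $P'$ by those of $\{b,c\}$ in $P$. Define a non-decreasing function on the integers by $\psi(z)=z+1$ for $z\le-2$ and $\psi(z)=z$ otherwise. We claim that every vote satisfies
\begin{equation}\label{eq:triangle}
v'(ac)\le s+\psi(v(bc)).
\end{equation}
Indeed,
\[
v'(ac)=\big(v'(c)-v(c)\big)+v(bc)+\big(v(b)-v'(a)\big).
\]
If $b\succ a$ in $v$, the first term is at most $1$ and the last is at most $-1$, which gives \eqref{eq:triangle}. If $a\succ b$ in $v$, the last term is at most $v'(b)-v'(a)\le s$. By Lemma~\ref{lem:stretch}(ii), the first term is then positive only if $c\succ a\succ b$ in $v$, in which case it equals $1$ and $v(bc)\le-2$. This proves \eqref{eq:triangle}.

Let $g=\psi(p_P(b,c))$ and $g'=\psi(p_P(c,b))$. Inequality \eqref{eq:triangle} and its counterpart for the reversed profiles give
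\[
p_{P'}(a,c)\le s+g,\qquad p_{P'}(c,a)\le t+g'.
\]
If $\{b,c\}$ is conflicting in $P$, then $g$ and $g'$ are its peaks, so
\begin{equation}\label{eq:conf}
g+g'\le W\qquad\text{and}\qquad\min\{g,g'\}\le h.
\end{equation}
Otherwise exactly one of its peaks is negative, and \eqref{eq:2D} with Lemma~\ref{lem:depth} gives
\begin{equation}\label{eq:nonconf}
g+g'\le2D+1\le4h+1\qquad\text{and}\qquad\min\{g,g'\}\le-1.
\end{equation}
Since $\{a,c\}$ $\rho$-outreaches $\{a,b\}$, one of the following holds:
\[
\text{(S)}\quad s+g\ge\rho s\ \text{ and }\ t+g'\ge\rho t;\qquad\qquad
\text{(X)}\quad s+g\ge\rho t\ \text{ and }\ t+g'\ge\rho s.
\]

In the wide case, either alternative yields $g+g'\ge\frac43(s+t)\ge\frac43W$. This exceeds both $W$ and $4h+1$, so neither \eqref{eq:conf} nor \eqref{eq:nonconf} can hold.

In the deep case, (S) yields $g,g'\ge\frac43h$, which again excludes both \eqref{eq:conf} and \eqref{eq:nonconf}. Alternative (X) yields $g+\rho g'\ge(\rho^2-1)s$ and $\rho g+g'\ge(\rho^2-1)t$. Taking the smaller of the two left sides, we obtain
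\[
g+g'+\tfrac43\min\{g,g'\}\ge\tfrac{40}9h.
\]
But the left side is at most $3h+\frac43h=\frac{39}9h$ under \eqref{eq:conf}, and less than $4h$ under \eqref{eq:nonconf}. This is a contradiction.
\end{proof}

\subsection{Two Voters}

\begin{lemma}\label{lem:two}
If $n=2$, a leading pair $\{a,b\}$ is not $\rho^*$-outreached in any $\{a,b\}$-stretch of $P$.
\end{lemma}

\begin{proof}
Let $\rho=\rho^*$, and suppose that $\{x,y\}$ $\rho$-outreaches $\{a,b\}$ in a stretch $P'$ obtained by $e$ pushes in total. With two voters, the width of a conflicting pair equals its total distance.

If $\{x,y\}$ is conflicting in $P$, then Lemma~\ref{lem:stretch}(i) gives
\[
\rho\big(\tau_P(a,b)+e\big)\le\tau_{P'}(x,y)\le W+e,
\]
so $\rho\,\tau_P(a,b)\le W$. In the wide case this is false, as $\tau_P(a,b)=W$. In the deep case it is also false, as $\rho\,\tau_P(a,b)\ge2\rho h>3h\ge W$.

Hence $\{x,y\}$ is conflicting in $P'$ but not in $P$, and we write it as $\{a,c\}$, as in Lemma~\ref{lem:stretch}(iv). Let $v$ be the vote with $a\succ b$, and let $u$ be the other one. Then $b\succ a\succ c$ in $u$, $b\succ c\succ a$ in $u'$, and $a\succ c$ in both $v$ and $v'$. Since $u'(ca)<u'(ba)$, the outreach must take the form
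\[
u'(ca)\ge\rho\,v'(ab)\qquad\text{and}\qquad v'(ac)\ge\rho\,u'(ba).
\]
Put $s=v(ab)$, $t=u(ba)$, and $k=u(ac)\ge1$. From $u$ to $u'$, candidate $c$ moves up by one position and $b$ does not move down. Therefore
\[
u'(ba)=u'(bc)+u'(ca)\ge t+k-1+\rho(s+e_v).
\]
On the other hand, Lemma~\ref{lem:stretch}(i) and \eqref{eq:2D} give $v'(ac)\le k+2D+e_v$. Combining these bounds, we get
\[
2D+1\ge\rho t+\rho^2s+(\rho-1)(k-1)+(\rho^2-1)e_v\ge\rho t+\rho^2s.
\]

In the wide case, the right side is at least $\rho(3h+1)>4h+1\ge2D+1$, a contradiction. In the deep case, it is at least $(\rho+\rho^2)h=4h$. As $D\le2h$ is an integer, this forces $D=2h$. But then $s+t\ge2h+1$, so the right side is at least $4h+\rho>2D+1$, again a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
In a unanimous profile, the selected pair is undominated, cannot be pushed, and is preserved by reversal. We check the remaining profiles one property at a time.

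\paragraph{Non-Emptiness.}
A leading pair exists, and by Lemmas~\ref{lem:general} and~\ref{lem:two} every leading pair is selected.

\paragraph{The Three Axioms.}
Only conflicting pairs are selected. Let $\{a,b\}$ be selected in $P$. It is not $\rho_n$-outreached in $P$ itself, so it is not $\rho_n$-dominated. If $P'$ is an $\{a,b\}$-stretch of $P$, then $\{a,b\}$ is conflicting in $P'$, and every $\{a,b\}$-stretch of $P'$ is also one of $P$. Hence $\{a,b\}$ is selected in $P'$.

\paragraph{Reversal.}
Reversal maps stretches to stretches and exchanges the two peaks of each pair. So it preserves the output.

\paragraph{An Undominated Winner.}
Take a leading pair of largest total distance. A pair dominating it would have at least the same depth and width, so it would be leading too. It would also have a larger total distance, which is impossible.

\paragraph{Running Time.}
Suppose that $\{x,y\}$ $\rho_n$-outreaches $\{a,b\}$ in a stretch. Keep the pushes in two votes that attain the peaks of $\{x,y\}$, and undo all others. The peaks of $\{x,y\}$ do not decrease and those of $\{a,b\}$ do not increase, so the outreach persists. Thus it suffices to inspect the stretches that change at most two votes. A stretched vote is determined by the new positions of $a$ and $b$, so there are $O(n^2m^4)$ such stretches for each pair. Finally, comparisons with $\rho^*$ need only integer arithmetic: for positive integers $r$ and $s$, we have $r\ge\rho^*s$ if and only if $r^2+rs\ge4s^2$.
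\end{proof}

\end{document}
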